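\documentclass[hidelinks,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact Conditions for Price Oracles:\\
Constant Function Market Makers with Proportional Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angeris and Chitra showed that, if a constant function market maker (CFMM) is convex and path deficient, then one trade is an optimal arbitrage strategy and leaves the CFMM reporting the market price. We determine the scope of this result for CFMMs with a continuous, strictly increasing trading function and a proportional input fee $1-\gamma\in(0,1)$ that is kept in the reserves. Each property is required at all positive reserves. With three or more coins, path deficiency implies convexity, and, for a convex CFMM, it is also necessary for every optimal trade to leave the correct price. It holds exactly when the trading function is an increasing transformation of $\sum_i f_i(R_i)$, with each $f_i$ concave and each $f_i(x)-f_i(\gamma x)$ nondecreasing. For convex CFMMs with two coins, we give a necessary and sufficient condition for the price guarantee which is strictly weaker than path deficiency. For all convex CFMMs in this model, we show that repeated optimal trades, when they exist, drive the remaining one-trade profit to zero, and we give a sharp lower bound on the reserve value. Deciding whether any sequence of trades is profitable, however, is NP-hard when the number of coins is part of the input.
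\end{abstract}

\section{Introduction}
A smart contract that needs the price of an asset often reads it from a decentralized exchange. Many such exchanges are constant function market makers (CFMMs), which hold reserves of several coins and accept any trade that does not lower a given function of those reserves. Their prices are useful because a wrong price offers a profit to whoever corrects it.

\paragraph{The oracle guarantee.}
Angeris and Chitra~\cite{AC} made this argument precise. They call a CFMM \emph{path deficient} if trading never enlarges the set of reserves that one trade can reach. For a convex, path deficient CFMM, they show that no sequence of trades beats the best single trade, that this trade solves a convex problem and corrects the price, and that the value of the reserves is bounded from below. These conditions are sufficient, which leaves the questions of whether they are needed and of which CFMMs meet them.

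\paragraph{Trading fees.}
Both questions depend on the fee. A trade is priced as though the fee were absent from the reserves, but the fee is then added to them, and this moves the price a second time. It is stated in~\cite[\S2.3.1]{AC} that every strictly increasing, quasiconcave trading function with a proportional fee is path deficient. We will see that this is incorrect, and that it fails for Curve, one of the examples given there. (The implications that~\cite{AC} draws \emph{from} path deficiency are unaffected.)

For constant product markets, it is known that splitting a swap is costly~\cite[App.~D]{Uni}, and Dessalvi, Bartoletti, and Lluch-Lafuente~\cite{Lean} have given machine-checked proofs of this and of the optimal arbitrage formula. Willetts and Harrington~\cite{WH} observe that an optimal trade leaves a two-coin geometric mean market just inside its no-trade region. For general trading functions, the optimality conditions and geometry of a single trade are well understood~\cite{Multi,Geom,ELS}. Other work redesigns the fee so that splitting a two-coin swap has no effect~\cite{BF,Vor}. We know of no earlier characterization of the trading functions for which the oracle guarantee holds under the ordinary fee.

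\paragraph{Separable trading functions.}
The closest structural result is due to Schlegel, Kwa\'snicki, and Mamageishvili~\cite{SKM}. They take as an axiom that the terms of trade among some coins are independent of the reserves of the others, and show that this axiom and scale invariance characterize the weighted power means. The passage from independence to an additive function is a theorem of Debreu~\cite{Debreu}, and the passage from there to power means goes back to Bergson~\cite{Bergson}. We use both steps. What is new here is that independence need not be assumed, since the oracle guarantee forces it.

\paragraph{Summary.}
We work with the proportional input fee of~\cite{AC}, at any fixed positive rate, and with continuous, strictly increasing trading functions, which need not be differentiable. For three or more coins, Theorem~\ref{thm:main} removes convexity from the hypotheses of the oracle guarantee, proves the converse for convex CFMMs, and lists the trading functions that qualify. For convex CFMMs with two coins, Theorem~\ref{thm:two} replaces path deficiency with a strictly weaker condition that is necessary and sufficient for one trade to correct the price. Theorem~\ref{thm:all} gives price and reserve guarantees that need only convexity. Theorem~\ref{thm:hard} shows that, with many coins, convexity alone does not make optimal arbitrage tractable unless $\mathrm{P}=\mathrm{NP}$.

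\section{Constant function market makers with fees}
We first fix the model and then take the results in the order above. The longer arguments are in the appendix.

\paragraph{Definition.}
Throughout, there are $n\ge2$ coins, $0<\gamma<1$ is fixed, and $\eta=1-\gamma$ is the fee. The \emph{trading function} $\psi:\reals^n_{++}\to\reals$ is continuous and strictly increasing in each argument. We write $X\succeq Y$, $X\succ Y$, and $X\sim Y$ when $\psi(X)$ is at least, greater than, and equal to $\psi(Y)$. Two trading functions are \emph{equivalent} if they give the same ordering. The vectors $e_i$ are the unit vectors.

At reserves $R$, a trader may deposit $\Delta\in\reals^n_+$ and withdraw $\Lambda\in\reals^n_+$ if $R+\gamma\Delta-\Lambda$ is positive and $R+\gamma\Delta-\Lambda\succeq R$. The reserves then become $R'=R+\Delta-\Lambda$. The set of feasible trades is convex exactly when
\[
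U(R)=\{X\in\reals^n_{++}\mid X\succeq R\}
\]
is. We therefore call the CFMM \emph{convex} if $\psi$ is quasiconcave.

\paragraph{The reachable reserve set.}
Depositing and withdrawing the same coin only lowers $R+\gamma\Delta-\Lambda$ for a given $R'$, so we may take $\Delta=(R'-R)_+$. Define
\[
q(x,y)=\min\{y,\ \eta x+\gamma y\},
\]
applied elementwise to vectors, and note that $q(x,\cdot)$ is an increasing bijection of $\reals_{++}$. We call $Q=q(R,R')=R'-\eta\Delta$ the \emph{credited reserves} of the trade. The reserves reachable in one trade are
\[
S(R)=\{R'\in\reals^n_{++}\mid q(R,R')\succeq R\}.
\]
Since $R'\ge Q$, no trade lowers $\psi$. The CFMM is \emph{path deficient} if $S(R')\subseteq S(R)$ for every $R$ and every $R'\in S(R)$.

\paragraph{Examples.}
A weighted \emph{power mean} with exponent $p$ and weights $w>0$ is equivalent to $\sum_iw_iR_i^p/p$, or to $\sum_iw_i\log R_i$ if $p=0$. The case $p=0$ gives the Uniswap and Balancer markets. The \emph{Curve function} studied in~\cite{AC} is
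\[
\psi_C(R)=\alpha\ones^TR-\beta\prod_{i=1}^nR_i^{-1},\qquad \alpha,\beta>0.
\]
For a fixed $k\in\reals$, let $\psi_S(R)$ be the unique $s>0$ with $\psi_C(R/s)=k$. This homogeneous family contains the invariant of~\cite{Egorov}, and we call it \emph{StableSwap}. Both $\psi_C$ and $\psi_S$ are quasiconcave. Our statements about them concern the fee rule above, which need not be the rule used by a deployed contract.

\subsection{Optimal arbitrage and the reported price}
Given reference prices $c\in\reals^n_{++}$, an arbitrageur who moves the reserves from $R$ to $R'$, in any number of trades, earns $c^T(R-R')$. Write
\[
p^\star(R)=\inf_{R'\in S(R)}c^TR',\qquad \pi(R)=c^TR-p^\star(R),
\]
so that $\pi(R)\ge0$ is the best payoff from one trade. A trade is \emph{optimal} if it attains the infimum.

\paragraph{Optimality conditions.}
For a convex CFMM, the marginal price vectors at $R$ are
\[
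N(R)=\{g\ne0\mid g^T(X-R)\ge0\text{ for all }X\in U(R)\}.
\]
This set is nonempty because $R$ is on the boundary of $U(R)$. Its elements are positive, because $U(R)$ is upward closed and contains $R+e_i-\eps e_j$ for small $\eps$. Define the \emph{fee band} $B=\{g\mid c\le g\le c/\gamma\}$. Checking each coordinate gives
\begin{equation}\label{eq:cost}
c^T(R'-R)=\max_{g\in B}\,g^T(Q-R),\qquad Q=q(R,R').
\end{equation}
The next lemma is a nonsmooth form of the usual optimality conditions~\cite[\S5]{Multi}. We prove it in~\S\ref{app:kkt}.

\begin{lemma}\label{lem:kkt}
For a convex CFMM,
\begin{equation}\label{eq:dual}
\pi(R)=\min_{g\in B}\ \sup_{X\in U(R)}g^T(R-X).
\end{equation}
A trade from $R$ with credited reserves $Q$ is optimal if and only if $Q\sim R$ and some $g\in N(Q)\cap B$ has $c_i=\gamma g_i$ whenever $Q_i>R_i$, and $c_i=g_i$ whenever $Q_i<R_i$.
\end{lemma}

\paragraph{Reported price.}
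We say the CFMM \emph{reports $c$ at $R$} if $c$ supports $S(R)$ at $R$, that is, if $\pi(R)=0$. For a convex CFMM,~\eqref{eq:dual} shows that this means $N(R)\cap B\ne\emptyset$: the marginal prices agree with $c$ up to the fee. The CFMM is a \emph{one-trade oracle} if, for every $R$ and $c$, every optimal trade ends at reserves where $c$ is reported.

In~\cite[\S2.4]{AC}, the price at the new reserves $R'$ is read from the old set $S(R)$. We read it from $S(R')$, because these are the terms on which the CFMM will now trade. Under path deficiency we have $R'\in S(R')\subseteq S(R)$, so the guarantee of~\cite{AC} implies the one-trade oracle property.

\subsection{Path deficiency with three or more coins}
\paragraph{A counterexample.}
Take $\psi_C$ with $n=3$, $\alpha=1$, $\beta=720$, and $\gamma=1/2$. Let
\[
R=(1,4,7),\qquad R'=(3,4,4),\qquad R''=(3,20,1).
\]
Then $R'\in S(R)$, since $\psi_C(2,4,4)=-25/2>-96/7=\psi_C(R)$. Also $R''\in S(R')$, since $\psi_C(3,12,1)=-4=\psi_C(R')$. But $R''\notin S(R)$, since $\psi_C(2,12,1)=-15$. The argument in~\cite[\S2.3.1]{AC} shows that $\psi$ increases, so the sets $U(R)$ are nested, but the sets $S(R)$ need not be.

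Our main result says exactly when they are.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $0<\gamma<1$, and let $\psi$ be continuous and strictly increasing on $\reals^n_{++}$. The following are equivalent.
\begin{enumerate}
\item[(a)] The CFMM is convex and is a one-trade oracle.
\item[(b)] The CFMM is convex and, for every $R$ and $c$, no finite sequence of trades from $R$ pays more than $\pi(R)$.
\item[(c)] The CFMM is path deficient.
\item[(d)] The function $\psi$ is equivalent to $F(R)=\sum_{i=1}^nf_i(R_i)$, where each $f_i$ is concave and strictly increasing, and each $f_i(x)-f_i(\gamma x)$ is nondecreasing in $x$.
\end{enumerate}
\end{theorem}

\paragraph{The exchange property.}
The proof rests on the following property, required for all $X$, $Y$, $i$, and $t>0$:
\begin{equation}\label{eq:exchange}
X\succeq Y\ \text{ and }\ X_i\le Y_i\quad\Longrightarrow\quad X+te_i\succeq Y+te_i.
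\end{equation}
It says that a fee paid in coin $i$ does at least as much for reserves that hold less of that coin. We prove the next lemma in~\S\ref{app:exchange}.

\begin{lemma}\label{lem:exchange}
If a CFMM is path deficient, or is a convex one-trade oracle, then~\eqref{eq:exchange} holds.
\end{lemma}

\paragraph{Separability.}
Debreu's theorem~\cite[Thm.~3]{Debreu} concerns a continuous total preorder on a product of at least three intervals, in which every coordinate matters. Suppose that, whenever two points agree on some coordinates, their comparison does not depend on the common values. Then the preorder is represented by a sum of continuous functions of one coordinate each. These functions are unique up to additive constants and a common positive factor.

\begin{lemma}\label{lem:sep}
If $n\ge3$ and~\eqref{eq:exchange} holds, then $\psi$ is equivalent to $\sum_if_i(R_i)$, with each $f_i$ concave and strictly increasing.
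\end{lemma}

\begin{proof}
Let $X_i=Y_i$. If $X\succeq Y$, then $X+te_i\succeq Y+te_i$. If instead $Y\succ X$, then $Y-\eps e_j\succeq X$ for $j\ne i$ and small $\eps$, so~\eqref{eq:exchange} gives $Y+te_i\succ X+te_i$. The comparison is therefore independent of the common $i$th coordinate. Common coordinates can be changed one at a time, so Debreu's theorem gives the $f_i$, which are continuous and strictly increasing.

Fix $j\ne i$, and let $x<y$ satisfy $f_i(y)-f_i(x)<f_j(2)-f_j(1)$. Adjusting coin $j$ gives points $X\sim Y$ with $X_i=x$ and $Y_i=y$. By~\eqref{eq:exchange},
\[
f_i(x+t)-f_i(x)\ge f_i(y+t)-f_i(y)\quad\text{for all }t>0.
\]
Subdividing $[x,y]$ extends this to all $x<y$. The case $y=x+t$ shows that $f_i$ is midpoint concave, and hence concave.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
For an additive $F$, define $\ell_i(x,y)=f_i(y)-f_i(q(x,y))\ge0$. This is the fee on coin $i$, measured in units of $F$, and
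\begin{equation}\label{eq:fee}
R'\in S(R)\quad\Longleftrightarrow\quad F(R')-F(R)\ge\sum_{i=1}^n\ell_i(R_i,R_i').
\end{equation}

\emph{(d) implies (c).} By~\eqref{eq:fee}, it suffices to show $\ell(x,z)\le\ell(x,y)+\ell(y,z)$ for each coin, whose index we drop. If $z\le x$, the left side is zero. If $y\le x$, then $\ell(x,z)\le\ell(y,z)$. If $x<y<z$, concavity gives
\[
\ell(x,z)-\ell(y,z)=f(\eta y+\gamma z)-f(\eta x+\gamma z)\le f(y)-f(\eta x+\gamma y)=\ell(x,y).
\]
In the remaining case, $x<z\le y$, concavity and the last condition in (d) give
\[
f(\eta x+\gamma y)-f(\eta x+\gamma z)\le f(\gamma y)-f(\gamma z)\le f(y)-f(z),
\]
which says that $\ell(x,z)\le\ell(x,y)$.

\emph{(c) implies (b).} Convexity follows from Lemmas~\ref{lem:exchange} and~\ref{lem:sep}. As in~\cite{AC}, induction shows that every sequence of trades from $R$ ends in $S(R)$.

\emph{(b) implies (a).} If an optimal trade ended at $R'$ with $\pi(R')>0$, then two trades would pay more than $\pi(R)$.

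\emph{(a) implies (d).} Lemmas~\ref{lem:exchange} and~\ref{lem:sep} give a concave additive $F$. The set $N(R)$ then consists of the positive multiples of the supergradients of $F$ at $R$~\cite[Cor.~23.7.1]{Rock}. Let $\rho=\min_j(\sup f_j-\inf f_j)\in(0,\infty]$, and fix distinct coins $i,j,l$.

Take $x<y$ and put $u=\eta x+\gamma y$. Suppose that $f_i(u)-f_i(x)<\rho$ and that $f_i$ is differentiable at $u$ and $y$. We can choose $R\sim Q$, differing only in coins $i$ and $j$, with $R_i=x$, $Q_i=u$, and $f_l$ differentiable at $R_l$. The trade with credited reserves $Q$ ends at $R'=Q+(y-u)e_i$. Let $g$ be a supergradient of $F$ at $Q$, and let $c$ equal $\gamma g$ except that $c_j=g_j$. The trade is optimal by Lemma~\ref{lem:kkt}, so $N(R')$ meets $B$. In coordinates $i$ and $l$, this says that some $\mu>0$ satisfies
\[
\mu f_i'(y)\ge\gamma f_i'(u),\qquad \mu f_l'(R_l)\le f_l'(R_l).
\]
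Hence $\mu\le1$ and $f_i'(y)\ge\gamma f_i'(u)$. Differentiability fails for only countably many $y$, so the locally Lipschitz function $\ell_i(x,\cdot)$ is nondecreasing on the interval
\[
\{y>x\mid f_i(\eta x+\gamma y)-f_i(x)<\rho\}.
\]

If $f_i$ were bounded above, this interval would be $(x,\infty)$ for large $x$. On it, $\ell_i(x,\cdot)$ would be positive and nondecreasing with limit zero, which is impossible. Every $f_i$ is therefore unbounded, so $\rho=\infty$ and the interval is always $(x,\infty)$. Letting $x\downarrow0$ shows that $f_i(y)-f_i(\gamma y)$ is nondecreasing. \qed

\paragraph{Homogeneous trading functions.}
Most trading functions in use are homogeneous, and for these the answer does not depend on the size of the fee.

\begin{corollary}\label{cor:power}
If $n\ge3$ and $\psi$ is homogeneous, then the conditions of Theorem~\ref{thm:main} hold if and only if $\psi$ is equivalent to a weighted power mean with $0\le p\le1$.
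\end{corollary}

\begin{proof}
Assume (d). For $s>0$, the functions $F(sR)$ and $F(R)$ give the same ordering, so uniqueness in Debreu's theorem gives $f_i(sx)=A(s)f_i(x)+b_i(s)$. The right derivatives $d_i>0$ of the $f_i$ then satisfy $s\,d_i(sx)=A(s)d_i(x)$. Thus $d_i(s)/d_i(1)$ is independent of $i$, multiplicative, and nonincreasing, so it equals $s^{p-1}$ for some $p\le1$. Finally, if $f'(x)=x^{p-1}$, then $f(x)-f(\gamma x)$ has derivative $(1-\gamma^p)x^{p-1}$, which is nonnegative exactly when $p\ge0$. This also proves the converse.
\end{proof}

\paragraph{Discussion.}
For differentiable $f_i$, the last condition in (d) holds for all fees exactly when $xf_i'(x)$ is nondecreasing, which is the classical gross substitutes condition for additive utilities~\cite[\S17.F]{MWG}. Balancer is at one end of the range in Corollary~\ref{cor:power}, and the constant sum market is at the other. With three or more coins, neither $\psi_C$ nor $\psi_S$ is a one-trade oracle at any positive fee (see~\S\ref{app:curve}).

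\subsection{Two coins}
With two coins, the oracle guarantee holds beyond path deficiency. For a convex CFMM and $\{i,j\}=\{1,2\}$, the ratios $g_i/g_j$ with $g\in N(R)$ form an interval $[P_i^-(R),P_i^+(R)]$ of marginal prices of coin $i$. Let $a_i(Q)=\inf\{X_i\mid X\sim Q\}$.

\begin{theorem}\label{thm:two}
A convex CFMM with two coins is a one-trade oracle if and only if
\begin{equation}\label{eq:two}
P_i^-(Q+te_i)\le P_i^-(Q)\quad\text{and}\quad P_i^+(Q+te_i)\ge\gamma^2P_i^+(Q)
\end{equation}
for $i=1,2$, all $Q\in\reals^2_{++}$, and all $0<t<(\eta/\gamma)(Q_i-a_i(Q))$.
\end{theorem}

\begin{proof}
If the null trade is optimal, then $c$ is already reported. By Lemma~\ref{lem:kkt}, the other optimal trades are those for which, for some $i$, we have $Q\sim R$, $Q_i>R_i$, and $c_i/c_j=\gamma s$ with $s\in[P_i^-(Q),P_i^+(Q)]$. Such a trade ends at $R'=Q+te_i$, where $t=(\eta/\gamma)(Q_i-R_i)$. For fixed $Q$, continuity and strict monotonicity show that the possible values of $R_i$ form the open interval $(a_i(Q),Q_i)$.

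As $g$ ranges over $B$, the ratio $g_i/g_j$ ranges over $[\gamma^2s,s]$. So $c$ is reported at $R'$ exactly when $P_i^-(R')\le s$ and $P_i^+(R')\ge\gamma^2s$. Requiring this for every admissible $s$ gives~\eqref{eq:two}.
\end{proof}

\paragraph{Sufficient condition.}
Suppose the marginal price $P_i$ is unique. Since $Q_i+t<Q_i/\gamma$, condition~\eqref{eq:two} holds at every fee if, for $i=1,2$,
\begin{equation}\label{eq:elastic}
P_i\text{ is nonincreasing in }R_i\quad\text{and}\quad R_i^2P_i\text{ is nondecreasing in }R_i.
\end{equation}

\paragraph{Practical examples.}
For a power mean with $p\le1$, the price $P_1$ is proportional to $(R_2/R_1)^{1-p}$, so~\eqref{eq:elastic} holds if $p\ge-1$. If $p<-1$, let $Q_1\to\infty$ along one level curve. The ratio $P_1(Q+te_1)/P_1(Q)$ then comes arbitrarily close to $\gamma^{1-p}<\gamma^2$, and~\eqref{eq:two} fails. The admissible range is thus $-1\le p\le1$ with two coins, compared with $0\le p\le1$ with more.

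We show in~\S\ref{app:curve} that two-coin StableSwap is a one-trade oracle for all parameters and fees, while the two-coin function $\psi_C$ never is.

\paragraph{Path deficiency is not necessary.}
The function $F(R)=\log R_2-1/R_1$ has $P_1=1/P_2=R_2/R_1^2$, so it satisfies~\eqref{eq:elastic}. It is not path deficient at any fee. To see this, move the first reserve from $z/2$ up to $y>z$ and then down to $z$, adjusting the second so that~\eqref{eq:fee} is tight in both trades. The first trade raises $F$ by $\ell_1(z/2,y)$, which tends to zero as $y\to\infty$. The second raises it by less than $\log(1/\gamma)$. A single trade with the same endpoints must raise $F$ by at least $\ell_1(z/2,z)=\eta/((1+\gamma)z)$, which is more when $z$ is small and $y$ is large.

\subsection{Arbitrage without path deficiency}
When the conditions above fail, one trade may leave the wrong price. The next result, which is elementary, shows that further arbitrage corrects it and that the reserves remain protected.

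\begin{theorem}\label{thm:all}
Consider a convex CFMM with $n\ge2$ coins and initial reserves $R^0$, and fix $c$.
\begin{enumerate}
\item[(i)] After any finite sequence of trades, the reserves $R$ satisfy $c^TR\ge\gamma\,p^\star(R^0)$. No larger factor is valid for all convex CFMMs.
\item[(ii)] If $R^0,R^1,R^2,\dots$ result from successive optimal trades, then
\[
\sum_{t\ge1}\pi(R^t)\le\eta\,c^TR^1.
\]
In particular, for each $\eps>0$, some $t\le\lceil\eta/\eps\rceil$ has $\pi(R^t)\le\eps\,c^TR^0$. The CFMM reports $c$ at every limit point of the sequence in $\reals^n_{++}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $R\succeq R^0$, so the point $\tilde R$ with $q(R^0,\tilde R)=R$ lies in $S(R^0)$. Since $R\ge\gamma\tilde R$, the bound in (i) follows.

For sharpness, take $\psi(R)=R_2+\min\{R_1,1\}+\delta R_1$, $R^0=(\delta,1)$, and $c=(\gamma,1)$, with $0<\delta<1$. Every $R'\in S(R^0)$ satisfies
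\[
R_2'+(1+\delta)(\eta\delta+\gamma R_1')\ge1+(1+\delta)\delta,
\]
so $p^\star(R^0)\ge1/(1+\delta)$. The trades to $(1/\gamma,\delta)$ and then to $(1,\delta+\delta/\gamma^2)$ are feasible, and the final value tends to $\gamma$ as $\delta\downarrow0$.

For (ii), part (i) and $p^\star(R^0)=c^TR^1$ give
\[
\sum_{t=1}^m\pi(R^t)=c^TR^1-c^TR^{m+1}\le\eta\,c^TR^1.
\]
This proves the first two claims, and shows that $\pi(R^t)\to0$. If $\pi(R)>0$, then slightly raising the endpoint of a profitable trade gives an $R'$ with $q(R,R')\succ R$ and $c^TR'<c^TR$. By continuity, $\pi$ is bounded away from zero near $R$, so $R$ is not a limit point.
\end{proof}

Each round is a convex problem, and it has a solution whenever the sets $U(R)$ are closed in $\reals^n$, as they are for $\psi_C$ and $\psi_S$. By~\eqref{eq:dual}, a small value of $\pi(R^t)$ means that some price in the fee band nearly supports $U(R^t)$ at $R^t$.

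\paragraph{Computational hardness.}
The remaining part of the guarantee in~\cite{AC} is that the best strategy is easy to find. This part does not extend to all convex CFMMs.

\begin{theorem}\label{thm:hard}
Fix a rational $\gamma\in(0,1)$. The input consists of $n$, rational reserves and prices, and a strictly increasing $\psi$ written as a formula in the reserves using sums, minima, and positive rational multiples. (Such a $\psi$ is concave and homogeneous.) It is NP-hard to distinguish instances in which two trades pay at least $\eta/4$ from instances in which no finite sequence of trades has positive payoff.
\end{theorem}

The proof, in~\S\ref{app:hard}, is a reduction from vertex cover. Unless $\mathrm{P}=\mathrm{NP}$, the best payoff therefore has no polynomial-time approximation within any factor, although $\pi(R)$ is the value of a linear program for these instances. Fees are also known to make the ordering of other users' transactions NP-hard under the greedy sequencing rule~\cite{Li}. Here there is only one trader and no sequencing rule.

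\section{Extensions and future work}
\subsection{Other fee rules}
The restrictions above come from adding the fee to the reserves. If the fee is held in a separate account, a trade moves the reserves to $Q\in U(R)$ at the cost~\eqref{eq:cost}. This cost is subadditive in $Q-R$, so no sequence beats the best single trade, whatever $\psi$ is. We have not treated fees on outputs or fees that vary with the reserves.

\subsection{Approximate and restricted versions}
Theorem~\ref{thm:main} allows trades of arbitrary baskets and requires its properties to hold exactly. It would be useful to know whether a CFMM that is nearly a one-trade oracle must be nearly additive, and what changes if only pairwise swaps are allowed. For two coins, we have characterized the oracle property but not path deficiency itself.

\section{Conclusion}
For CFMMs with a continuous, strictly increasing trading function and a proportional input fee kept in the reserves, the number of coins decides what the oracle guarantee requires. With three or more, a convex CFMM is a one-trade oracle exactly when it is path deficient, and this forces an additive trading function. With two, a weaker bound on the price impact of the fee is necessary and sufficient. Other convex CFMMs still protect their reserves and admit price correction by repeated arbitrage, but the best strategy against them can be NP-hard to find.

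\appendix
\section{Miscellaneous proofs}
\subsection{Optimality conditions}\label{app:kkt}
We prove Lemma~\ref{lem:kkt}. As $R'$ ranges over $S(R)$, the credited reserves range over $U(R)$. By~\eqref{eq:cost},
\[
\pi(R)=\sup_{X\in U(R)}\ \min_{g\in B}\,g^T(R-X).
\]
The objective is affine in each variable, both sets are convex, and $B$ is compact. The minimax theorem~\cite{Sion} therefore lets us exchange the two operations, which gives~\eqref{eq:dual}.

Suppose $R'$ is optimal, and let $g$ attain the minimum in~\eqref{eq:dual}. Then
\[
\sup_{X\in U(R)}g^T(R-X)=c^T(R-R')\le g^T(R-Q),
\]
and equality holds because $Q\in U(R)$. Thus $Q$ minimizes $g^TX$ over $U(R)$. It is not an interior point, so $Q\sim R$ and $g\in N(Q)$. Also, $g$ attains the maximum in~\eqref{eq:cost}, which gives the stated equalities.

Conversely, if the conditions hold, then every $X\in U(R)=U(Q)$ satisfies $g^T(X-R)\ge g^T(Q-R)=c^T(R'-R)$. By~\eqref{eq:cost}, no feasible trade costs less. \qed

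\subsection{The exchange property}\label{app:exchange}
We prove Lemma~\ref{lem:exchange}. Both cases use a swap whose fee is a prescribed small amount of coin $i$.

\paragraph{Small swaps.}
Let $K\subset\reals^n_{++}$ be compact. There is a $\tau>0$ such that, for all $Q\in K$, $i\ne j$, and $0<t\le\tau$, some $\lambda>0$ gives a positive vector
\begin{equation}\label{eq:swap}
R=Q-(\gamma t/\eta)e_i+\lambda e_j\quad\text{with}\quad R\sim Q.
\end{equation}
Indeed, $\lambda=0$ gives $R\prec Q$, while $\lambda=1$ gives $R\succ Q$ for small $t$, uniformly on $K$ by continuity and compactness. Note that $q(R,Q+te_i)=Q$, so $Q+te_i\in S(R)$.

\paragraph{Path deficient CFMMs.}
We first show that, for $0<t<Y_i$,
\begin{equation}\label{eq:down}
X\succeq Y\ \text{ and }\ X_i\ge Y_i\quad\Longrightarrow\quad X-te_i\succeq Y-te_i.
\end{equation}
Let $K$ be the segment from $Y$ to $Y-te_i$. By subtracting $te_i$ in finitely many steps, we may assume $t\le\tau$. The claim is clear if $X\ge Y$. Otherwise choose $j\ne i$ with $X_j<Y_j$, and take $R$ from~\eqref{eq:swap} with $Q=Y-te_i$, so that $Y\in S(R)$.

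Define $R''$ by $q(Y,R'')=X$. Then $R''\in S(Y)\subseteq S(R)$. We have $R_i=Y_i-t/\eta$ and $R_i''\ge Y_i$, while $R''_j=X_j<Y_j<R_j$, and $R$ agrees with $Y$ elsewhere. It follows that $q(R,R'')=X-te_i$. Therefore $X-te_i\succeq R\sim Y-te_i$, which is~\eqref{eq:down}.

Now suppose $X\succeq Y$ and $X_i\le Y_i$, but $Y+te_i\succ X+te_i$. For $j\ne i$ and small $\eps>0$, we have $Y+te_i-\eps e_j\succeq X+te_i$. Then~\eqref{eq:down} gives $Y-\eps e_j\succeq X\succeq Y$, a contradiction. This proves~\eqref{eq:exchange}.

\paragraph{One-trade oracles: marginal prices.}
Assume now that the CFMM is a convex one-trade oracle. Let $g\in N(Q)$ and $t>0$, and let $J$ be a nonempty set of coins with $i\notin J$. We claim that some $g'\in N(Q+te_i)$ satisfies
\begin{equation}\label{eq:normals}
g'_l\ge g_l\ \text{ for }l\in J,\qquad g'_l\le g_l\ \text{ for }l\notin J.
\end{equation}
These inequalities are transitive, so we may again assume $t\le\tau$. Take $R$ from~\eqref{eq:swap} with $j\in J$. Set $c_l=g_l$ on $J$ and $c_l=\gamma g_l$ elsewhere. By Lemma~\ref{lem:kkt}, the trade from $R$ to $Q+te_i$ is optimal. There is therefore a $g'\in N(Q+te_i)\cap B$, and it satisfies~\eqref{eq:normals}.

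Let $v$ have both positive and negative entries. If $v_i\le0$, the choice $J=\{l\mid v_l>0\}$ gives a $g'$ with $v^Tg'\ge v^Tg$. If $v_i\ge0$, the choice $J=\{l\mid v_l<0\}$ gives a $g'$ with $v^Tg'\le v^Tg$.

\paragraph{One-trade oracles: finite changes.}
Let $X\succeq Y$ and $X_i\le Y_i$. If $X\ge Y$, then~\eqref{eq:exchange} is clear. Otherwise the elementwise minimum $Z=\min\{X,Y\}$ satisfies $Z\prec Y$, and by moving $X$ toward $Z$ we may assume $X\sim Y$. The vectors $a=X-Z$ and $b=Y-Z$ are nonnegative and nonzero, their supports are disjoint, and $a_i=0$.

For $s\in[0,1]$, let $h(s)\in[0,1]$ be the unique number with
\[
C(s)=Z+h(s)a+(1-s)b\sim Y.
\]
The function $h$ is continuous and strictly increasing, and it is convex because $U(Y)$ is. We have $C(0)=Y$ and $C(1)=X$. For $\eps>0$ small enough that $Z-\eps a$ is positive, define
\[
D(s)=C(s)-\eps(1-s)a,\qquad u(s)=\psi(D(s)+te_i).
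\]

Let $s\in(0,1)$ be a point where $h$ is differentiable, so that $h'(s)>0$, and put $v=C'(s)=h'(s)a-b$. Every $\tilde g\in N(C(s))$ has $v^T\tilde g=0$, since $r\mapsto\tilde g^TC(r)$ is minimized at $s$. Take any $g\in N(D(s))$. We can pass from $D(s)$ to $C(s)$ by adding, one at a time, coins $l$ with $v_l>0$. The previous step then gives a $\tilde g\in N(C(s))$ with $v^Tg\ge v^T\tilde g=0$. Since $v_i\le0$, it also gives a $g'\in N(D(s)+te_i)$ with $v^Tg'\ge v^Tg\ge0$. As $g'$ is positive,
\[
D'(s)^Tg'=v^Tg'+\eps a^Tg'>0.
\]
For $r$ slightly below $s$, the point $D(r)+te_i$ is thus outside $U(D(s)+te_i)$, so $u(r)<u(s)$.

This holds for all $s$ outside a countable set $E$. If $u(0)>u(1)$, choose a value strictly between them and outside $u(E)$, and let $s$ be the first point at which $u$ takes it. Then $u(r)>u(s)$ for all $r<s$, a contradiction. So $u(0)\le u(1)$, which means $X+te_i\succeq Y-\eps a+te_i$. Letting $\eps\downarrow0$ gives~\eqref{eq:exchange}. \qed

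\subsection{Curve and StableSwap}\label{app:curve}
Dividing by $\alpha$, we may assume $\alpha=1$. With $b=\beta/\prod_iR_i$, the marginal price of coin 1 in terms of coin 2 under $\psi_C$ is
\begin{equation}\label{eq:curveprice}
P_1=\frac{R_2(R_1+b)}{R_1(R_2+b)}.
\end{equation}
The same formula holds for $\psi_S$ on the surface $\psi_C=k$, which is one of its level sets.

\paragraph{Three or more coins.}
For an additive function, the level curves in $(R_1,R_2)$ do not depend on $R_3$. The price~\eqref{eq:curveprice} does depend on $R_3$ when $R_1\ne R_2$, so $\psi_C$ fails condition (d).

If $\psi_S$ satisfied (d), then Corollary~\ref{cor:power} and symmetry would make it equivalent to a power mean with equal weights and $0\le p\le1$. The surface $\psi_C=k$ is unbounded, which rules out $p>0$. If $p=0$, then $\prod_iR_i$ is constant on this surface. Hence so is $\ones^TR$, which again contradicts unboundedness.

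\paragraph{Two coins.}
Write $R=(x,y)$. For $\psi_C$,
\[
x\,\frac{\partial\log P_1}{\partial x}=-1+\frac{x-b}{x+b}+\frac{b}{y+b}.
\]
This tends to $1$ as $x\to\infty$ with $xy=1$, so the first inequality in~\eqref{eq:two} fails.

For $\psi_S$, homogeneity makes $P_1$ a function of $r=x/y$, and convexity makes it nonincreasing. Move along the curve $\psi_C=k$ with velocity $x'=x(y+b)$, $y'=-y(x+b)$. Then $b'=b(x-y)$ and $(\log r)'=x+y+2b>0$, while
\begin{align*}
\bigl(\log(r^2P_1)\bigr)'&=x+y+2b+\frac{x'+b'}{x+b}-\frac{y'+b'}{y+b}\\
&\ge x+y+2b-\frac{by}{x+b}-\frac{bx}{y+b}>0.
\end{align*}
So $r^2P_1$ increases with $r$. By symmetry,~\eqref{eq:elastic} holds for both coins.

\subsection{Hardness of arbitrage}\label{app:hard}
We prove Theorem~\ref{thm:hard}. Given a graph with $d$ vertices and $m\ge1$ edges, and an integer $1\le k<d$, it is NP-hard to decide whether the graph has a vertex cover of size at most $k$~\cite{Karp}.

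\paragraph{Construction.}
Set
\[
L=8d^2,\qquad \theta=\frac{\eta(k+1/2)}{L}<\eta,\qquad \eps=\frac{\gamma^2}{4mL}.
\]
There is a cash coin with reserve $z$ and price $1$. Each vertex $v$ has a coin with reserve $x_v$ and price $\gamma$, and each edge $e$ has a coin with reserve $y_e$ and price $1+\eps$. The initial reserves $R^0$ are $z=mL+d$ and $x_v=y_e=1$. Let $H=2c^TR^0/\gamma$ and $M=4dH$, so that $M>L+1$. For $e=\{u,v\}$, put $h_e(R)=\min\{y_e,Mx_u,Mx_v\}$, and define
\[
\psi(R)=z+\sum_vx_v+\sum_e\bigl(h_e(R)+\eps y_e\bigr)+\theta\min_eh_e(R).
\]
This function has the required form, and the instance has polynomial size. The idea is that withdrawing a vertex coin, at a loss of about $\eta$, lets the trader recover almost all of the fee on every incident edge coin.

\paragraph{A small cover gives a profit.}
Let $W$ be a cover with $|W|\le k$, and put $\xi=(L+1)/M$. In the first trade, deposit $L/\gamma$ of each edge coin, withdraw $1-\xi$ of each vertex coin in $W$, and withdraw
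\[
A=\bigl(m(1+\eps)+\theta\bigr)L-|W|(1-\xi)
\]
in cash. This is possible since $0<A\le mL+k+3/4<mL+d$. The credited reserves have $y_e=h_e=L+1$ for every edge, so they have the same value of $\psi$ as $R^0$, and the trade is feasible.

The actual reserves now have $y_e=1+L/\gamma$, but $h_e=L+1$ because $W$ is a cover. In the second trade, withdraw $\eta L/\gamma$ of each edge coin and deposit $\eps m\eta L/\gamma^2=\eta/4$ in cash. No $h_e$ changes, so this trade is also feasible. The total payoff is
\[
A+\gamma|W|(1-\xi)-(1+\eps)mL-\eta/4=\theta L-\eta|W|(1-\xi)-\eta/4\ge\eta/4.
\]

\paragraph{A profit gives a small cover.}
Let $R^0,\dots,R^s$ be any feasible sequence with payoff $\Pi>0$, and let $Q^t=q(R^{t-1},R^t)$. Let $D_v$ and $w_v$ be the total deposits and withdrawals of vertex coin $v$, so that $x_v^s-1=D_v-w_v$. Define
\[
G_e=\sum_{t=1}^s\bigl(h_e(R^t)-h_e(Q^t)\bigr)\ge0,\qquad \mu=\min_ey_e^s-1.
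\]
Since $\psi(Q^t)\ge\psi(R^{t-1})$, and every term of $\psi$ is nondecreasing,
\[
\psi(R^s)-\psi(R^0)\ge\sum_{t=1}^s\bigl(\psi(R^t)-\psi(Q^t)\bigr)\ge\eta\sum_vD_v+\sum_eG_e.
\]
On the other hand,
\[
\psi(R)-c^TR=\eta\sum_vx_v+\sum_e(h_e-y_e)+\theta\min_eh_e.
\]
This equals $\eta d+\theta$ at $R^0$ and is at most $\eta\sum_vx_v^s+\theta(1+\mu)$ at $R^s$. Combining the two estimates gives
\begin{equation}\label{eq:budget}
0<\Pi\le\theta\mu-\eta\sum_vw_v-\sum_eG_e.
\end{equation}
In particular, $\mu>0$. The reserves are positive and $c^TR^s<c^TR^0$, so $(1+\eps)m\mu<mL+2d$, and hence $\mu<L+2d$. By~\eqref{eq:budget},
\begin{equation}\label{eq:cover}
\sum_vw_v<(k+1/2)\left(1+\frac1{4d}\right)<k+\frac34.
\end{equation}

Fix an edge $e$. If $h_e(R^t)=y_e^t$ for all $t$, then the $t$th term of $G_e$ is at least $\eta(y_e^t-y_e^{t-1})_+$. This gives $G_e\ge\eta\mu>\theta\mu$, contradicting~\eqref{eq:budget}. So, at some time $t$, an endpoint $v$ of $e$ satisfies
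\[
Mx_v^t=h_e(R^t)\le\psi(R^t)\le\psi(R^s)\le(2/\gamma)\,c^TR^s<H.
\]
For this vertex, $w_v\ge1-x_v^t>1-1/(4d)$. The set $W$ of vertices with $w_v>1-1/(4d)$ is therefore a cover. Since $|W|\le d$, we have $|W|-1/4\le\sum_vw_v$, and~\eqref{eq:cover} gives $|W|\le k$. \qed

\end{document}
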